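Claude

*Autonomous unpublished manuscript*

NOTE

# On the Splitting of an Operator into Relaxed Lipschitz and Relaxed Monotone Parts

We ask whether an operator that obeys all the two-point inequalities of a difference $T-S$ is such a difference, where $S$ is relaxed Lipschitz, $T$ is relaxed monotone, and both are Lipschitz continuous, with prescribed constants. For operators with arbitrary domains in an infinite-dimensional Hilbert space, we find exactly how much the Lipschitz constant of $T$ must be raised. The factor is unbounded. The lower bound comes from an operator $A$ on a countable set, none of whose Lipschitz splittings is better than a splitting into linear combinations of $A$ and the identity. For everywhere defined operators in dimension at least two, we find the optimal constant within a factor of five.

## 1. INTRODUCTION

Projection methods for variational inequalities are usually analyzed by comparing the values of an operator at two points. Following Yao [10], Verma [9] treated in this way a generalized variational inequality governed by $A=T-S$. Here $S$ is relaxed Lipschitz and Lipschitz continuous with constants $k,m$, and $T$ is relaxed monotone and Lipschitz continuous with constants $c,d$. For steps in $(0,1]$, the contraction estimate in [9, Theorem 3.1] needs from $S$ and $T$ only that
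$$\langle Au-Av,u-v\rangle\ge (k-c)\|u-v\|^2,\qquad \|Au-Av\|\le (m+d)\|u-v\|. \tag{1}$$
It therefore extends to every $A$ satisfying (1). We determine how much larger this class is than the class of differences $T-S$ with the given constants. We also show that a gap remains when every two-point consequence of Verma's hypotheses is added to (1).

Those consequences are described by the scaled relative graph of Ryu, Hannah, and Yin [7], the closest earlier work. Their sum rule shows that the graph of the class of all differences $T-S$ is the Minkowski sum $\Sigma$ of two circular segments. Thus an operator with graph in $\Sigma$ can be split on each pair of points. The rule does not say whether it can be split on all points at once.

Let $0\le k<m$ and $0<c\le d$, keep $k,m,c$ fixed, and allow arbitrary domains in an infinite-dimensional space. We prove that the least Lipschitz constant of $T$ that suffices for all operators with graph in $\Sigma$ is
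$$d^*=\frac{d(c+d)+\{(c+d)^2(m^2-k^2)+c^2(m-k)^2\}^{1/2}}{m-k+c+d}. \tag{2}$$
It always exceeds $d$, and $d^*/d$ is unbounded. For everywhere defined operators in dimension at least two, the optimal constant lies between $d^*/5$ and $d^*$.

Formula (2) is a case of a general principle. Take a bounded class of operators specified by monotonicity, Lipschitz, and cocoercivity constants, whose graph has interior points, again with arbitrary domains in infinite dimension. If all its members split into parts with graphs in prescribed compact convex sets, then one formula with parts $\lambda I+\theta A$ splits them all. We know of no earlier result of this kind. The decompositions of Asplund, studied by Borwein and Wiersma [2], concern the different problem of splitting off a subdifferential.

Two ideas in the proofs are borrowed. Covers of graphs modulo two were used by Arzhantseva, Guentner, and Špakula [1] to embed graphs of large girth coarsely in Hilbert space. Logarithmic spirals with small strain and large rotation go back to John [4].

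## 2. PRELIMINARIES

Throughout, $H$ is a real Hilbert space, and $I$ is the identity operator or matrix. An *operator* is a map $A\colon D\to H$ with $\emptyset\ne D\subset H$, and $\operatorname{Lip}A$ is its Lipschitz constant. This includes the maps $H\to2^H$ of [9], since the Lipschitz condition used there, taken with $u=v$, allows at most one value at each point.

DEFINITION 2.1. An operator $A$ is of *type* $(\mu,L)$ if, for all $u,v$ in its domain,
$$\langle Au-Av,u-v\rangle\ge\mu\|u-v\|^2,\qquad \|Au-Av\|\le L\|u-v\|.$$
Fix $0\le k<m$ and $0<c\le d$. A *$d'$-splitting* of $A$ is a representation $A=T-S$ on its domain, with $-S$ of type $(k,m)$ and $T$ of type $(-c,d')$.

The hypotheses of [9] on $S$ and $T$ say that they form a $d$-splitting.

DEFINITION 2.2 [7]. For $a,x$ in $H$ with $x\neq0$, put
$$[a/x]=\frac{\langle a,x\rangle+i\{\|a\|^2\|x\|^2-\langle a,x\rangle^2\}^{1/2}}{\|x\|^2}.$$
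The *scaled relative graph* $\mathcal G(A)$ consists of the numbers $[(Au-Av)/(u-v)]$, $u\ne v$, and their conjugates.

For real $\lambda,\theta$ we have $\mathcal G(\lambda I+\theta A)=\lambda+\theta\mathcal G(A)$. An operator is of type $(\mu,L)$ iff its graph lies in
$$\Omega(\mu,L)=\{\zeta\in\mathbb C:\operatorname{Re}\zeta\ge\mu,\ |\zeta|\le L\}.$$
We write
$$\Sigma=\Omega(k,m)+\Omega(-c,d),\qquad \alpha=m-k,\qquad\gamma=c+d,\qquad b=(m^2-k^2)^{1/2}.$$

DEFINITION 2.3. A *region* is a nonempty compact convex subset of $\mathbb C$ that is symmetric about the real axis. For a region $\Omega$, let
$$\Gamma(\zeta)=\begin{pmatrix}1&\operatorname{Re}\zeta\\ \operatorname{Re}\zeta&|\zeta|^2\end{pmatrix},\qquad \mathcal C(\Omega)=\{s\Gamma(\zeta):s\ge0,\ \zeta\in\Omega\}.$$
The region is *admissible* if it has interior points and the closed cone $\mathcal C(\Omega)$ is convex.

The last condition is hyperbolic convexity; compare Pates [6]. The Gram matrix of $(x,a)$ is $\|x\|^2\Gamma([a/x])$, so it lies in $\mathcal C(\Omega)$ iff $[a/x]\in\Omega$. If $\zeta$ is a nonreal interior point of $\Omega$, then $\Gamma(\zeta)$ is interior to $\mathcal C(\Omega)$ in the space of symmetric matrices. Maps $\zeta\mapsto\lambda+\theta\zeta$ with real coefficients and $\theta\ne0$ act linearly on Gram matrices, and so preserve admissibility.

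For $-L\le\mu<L$ the region $\Omega(\mu,L)$ is admissible, because its cone consists of the positive semidefinite $G$ with $G_{12}\ge\mu G_{11}$ and $G_{22}\le L^2G_{11}$. Other conditions linear in $G$, such as cocoercivity, may be added as long as interior points remain.

## 3. SPLITTINGS OF OPERATORS

We begin with three lemmas. The first assertion below is a case of the sum rule in [7].

LEMMA 3.1. *Let $\Omega_1,\Omega_2$ be regions. If $[a_j/x]\in\Omega_j$ for $j=1,2$, then $[(a_1+a_2)/x]\in\Omega_1+\Omega_2$. If both regions are admissible, so is $\Omega_1+\Omega_2$.*

*Proof.* The real part of $[a/x]$ is additive in $a$, and the imaginary part is nonnegative and subadditive. Since $\Omega_1+\Omega_2$ is convex and symmetric, the first assertion follows.

Now let $\zeta_j,\zeta_j'\in\Omega_j$ and $0\le s\le1$. In $\mathbb C^2=\mathbb R^4$ take
$$x=(\sqrt s,\sqrt{1-s}),\qquad a_j=(\sqrt s\,\zeta_j,\sqrt{1-s}\,\zeta_j').$$
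Admissibility gives $[a_j/x]\in\Omega_j$. Hence the Gram matrix of $(x,a_1+a_2)$, which is $s\Gamma(\zeta_1+\zeta_2)+(1-s)\Gamma(\zeta_1'+\zeta_2')$, lies in $\mathcal C(\Omega_1+\Omega_2)$. ∎

LEMMA 3.2. *Let $\mathcal C$ be a closed convex cone of positive semidefinite $2\times2$ matrices that contains $I$. Suppose that $M_1,\dots,M_l$ have trace $1$ and that each $I-M_j$ lies in $\mathcal C$. Then $U=M_1\cdots M_l$ satisfies $2I-U-U^{\mathsf T}\in\mathcal C$.*

*Proof.* By separation, it suffices to prove $\operatorname{tr}(QU)\le\operatorname{tr}Q$ for every symmetric $Q$ with $\operatorname{tr}(QG)\ge0$ on $\mathcal C$. The eigenvalues of $M_j$ lie in $[0,1]$, so $\|U\|\le1$. This settles the case of positive semidefinite $Q$.

Otherwise, since $\operatorname{tr}Q\ge0$, scaling and an orthogonal change of basis give
$$Q=\operatorname{diag}(\sin^2\beta,-\cos^2\beta),\qquad \pi/4\le\beta<\pi/2.$$
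Put $\kappa=\operatorname{tr}Q=-\cos2\beta\in[0,1)$. The positive semidefinite matrices of trace $1$ form a disc, whose boundary consists of the matrices $p_\phi p_\phi^{\mathsf T}$ with $p_\phi=(\sin\phi,\cos\phi)^{\mathsf T}$ and $|\phi|\le\pi/2$.

Each $M_j$ lies in the part of this disc where $\operatorname{tr}(QM)\le\kappa$. As $p_\phi^{\mathsf T}Qp_\phi=\sin^2\phi-\cos^2\beta$, that part is the convex hull of the arc $|\phi|\le\beta$. By multilinearity we may assume $M_j=p_{\phi_j}p_{\phi_j}^{\mathsf T}$ with $|\phi_j|\le\beta$. Then
$$\operatorname{tr}(QU)=\Big(\prod_{j<l}\cos(\phi_j-\phi_{j+1})\Big)\big(\sin^2\beta\sin\phi_1\sin\phi_l-\cos^2\beta\cos\phi_1\cos\phi_l\big).$$
Each cosine in the first factor lies in $[-\kappa,1]$, an interval closed under multiplication. The second factor lies between $-1$ and $\sin^4\beta-\cos^4\beta=\kappa$. The product is therefore at most $\kappa$. ∎

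LEMMA 3.3. *Let $H$ be infinite-dimensional, and let $\Omega$ be admissible with $i$ in its interior. Let $\zeta_1,\dots,\zeta_N$ be interior points of $\Omega$ with positive imaginary parts, and let $\varepsilon>0$. Then there are a finite set $D$ of unit vectors, an operator $A$ on $D$ with unit values and $\mathcal G(A)\subset\Omega$, and linear maps $\ell_j=(\lambda_j,\theta_j)$ from the operators on $D$ to $\mathbb R^2$, such that for all $j$ and all $B\colon D\to H$:*

(i) *$\ell_j(I)=(1,0)$, $\ell_j(A)=(0,1)$, and $\ell_j$ vanishes on constants;*

(ii) *$\lambda_j(B)+\theta_j(B)\zeta_j\in\operatorname{conv}\mathcal G(B)$;*

(iii) *$|\ell_j(B)-\ell_1(B)|\le\varepsilon\operatorname{Lip}B$.*

*Proof. Step 1: parameters.* Let $\mathcal C=\mathcal C(\Omega)$ and $G_j=\Gamma(\zeta_j)/(1+|\zeta_j|^2)$. For $0<\rho<1$ define $M_j$ by
$$I-\rho M_j=(2-\rho)G_j. \tag{3}$$
Then $\operatorname{tr}M_j=1$, and $I-M_j\to G_j$ as $\rho\to1$. Fix $\rho$ so that every $I-M_j$ is interior to $\mathcal C$. Since $I$ is also interior to $\mathcal C$, there is an integer $R\geq3$ such that
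$$2I-\rho^l(U+U^{\mathsf T})\in\mathcal C\qquad\text{whenever } l>R,\ \|U\|\le1. \tag{4}$$
Fix an integer $n\ge3$ with $(1-\rho)\sqrt n\ge6/\varepsilon$.

The matrix $2M_j-I$ is symmetric and traceless, with norm less than $1$. The symmetric traceless matrices of norm $1$ are the reflections, and they form a circle. Hence all the $2M_j-I$ are convex combinations of the reflections in one sufficiently large finite dihedral group $\mathsf D$. So $M_j$ is the mean of a random element $g$ of $\mathsf D$ with $g^2=I$.

*Step 2: three graphs.* Finite regular graphs of any degree at least $3$ and arbitrarily large girth exist [3]. Passing to a bipartite double cover, we obtain a finite $Nn$-regular bipartite graph $X$ with no cycle of length at most $R$. The edges of a regular bipartite graph can be partitioned into perfect matchings [5]. We can therefore color the edges with $1,\dots,N$ so that each vertex meets $n$ edges of each color.

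On a finite probability space choose independent random elements $g_e$ of $\mathsf D$, one for each edge, with $g_e^2=I$ and with $\mathbb Eg_e=M_j$ when $e$ has color $j$.

Consider the pairs $(\xi,g)$, where $\xi$ is a vertex of $X$ and $g$ is any $\mathsf D$-valued function on this probability space. For each edge $e=\xi\xi'$ join $(\xi,g)$ to $(\xi',g_eg)$. Let $Y$ be a connected component of this finite graph, and write $g_y=g$ for $y=(\xi,g)$.

A shortest path in $Y$ projects to a walk in $X$ without backtracking. If its length is at most $R$, that walk has distinct edges. By independence,
$$\mathbb E(g_{y'}g_y^{\mathsf T})\text{ is a product of matrices }M_j\quad\text{if }\operatorname{dist}_Y(y,y')\le R, \tag{5}$$
the empty product being $I$.

Fix a vertex $y_0$ of $Y$. Let $V$ consist of the pairs $(y,F)$, where $F$ is a set of edges of $Y$ whose boundary modulo $2$ is $y+y_0$. For each edge $h=yy'$ join $(y,F)$ to $(y',F\triangle\{h\})$. This is the cover used in [1]. With the inherited coloring, each vertex of $V$ again meets $n$ edges of each color.

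*Step 3: the operator.* Enlarge the probability space by independent signs $\sigma_h$ of mean $\rho$, one for each edge of $Y$, independent of the original space. For $v=(y,F)$ define the random orthogonal matrix
$$Z_v=g_y\prod_{h\in F}\sigma_h .$$
Its rows $x_v$ and $a_v$ are unit vectors in the finite-dimensional $L^2$ space of $\mathbb R^2$-valued random variables. We identify that space with a subspace of $H$.

Let $v=(y,F)$ and $u=(y',F')$ be distinct, and put $l=|F\triangle F'|$ and $U=\mathbb E(g_{y'}g_y^{\mathsf T})$. Since $F$ determines $y$, we have $l\ge1$. Since $F\triangle F'$ contains a path from $y$ to $y'$, we have $l\ge\operatorname{dist}_Y(y,y')$. The Gram matrix of $(x_v-x_u,a_v-a_u)$ is
$$2I-\rho^l(U+U^{\mathsf T})=2(1-\rho^l)I+\rho^l(2I-U-U^{\mathsf T}). \tag{6}$$
It is positive definite, so $x_v\ne x_u$. It lies in $\mathcal C$, by (4) if $l>R$, and by (5) and Lemma 3.2 if $l\le R$. Thus $Ax_v=a_v$ defines an operator on $D=\{x_v:v\in V\}$ with $\mathcal G(A)\subset\Omega$.

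On an edge of color $j$ the matrix (6) equals $2(I-\rho M_j)$. By (3), $[(a_v-a_u)/(x_v-x_u)]=\zeta_j$ on such an edge.

*Step 4: the functionals.* Write $B_v=Bx_v$. For an edge $vu$ of color $j$, write the orthogonal projection of $B_v-B_u$ onto the span of $x_v-x_u$ and $a_v-a_u$ as
$$\lambda(x_v-x_u)+\theta(a_v-a_u).$$
Let $\ell_j(B)$ be the average of $(\lambda,\theta)$ over these edges. Then (i) is clear. The number $\lambda+\theta\zeta_j$ lies on the segment joining $[(B_v-B_u)/(x_v-x_u)]$ to its conjugate, and averaging gives (ii).

Let $\sum_u$ run over the $n$ neighbors of $v$ along edges of color $j$. For each of them $Z_u=\sigma_hg_eZ_v$, and the $n$ matrices $\sigma_hg_e$ are independent and orthogonal, with mean $\rho M_j$. Right multiplication by $Z_v$ preserves the length of a row at each sample point. Therefore
$$\frac1n\sum_uZ_u=\rho M_jZ_v+E_{v,j}, \tag{7}$$
where both rows of $E_{v,j}$ have norm at most $n^{-1/2}$ in $H$.

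Let $\langle B_v,Z\rangle\in\mathbb R^2$ denote the column of inner products of $B_v$ with the rows of $Z$. On an edge of color $j$,
$$(\lambda,\theta)^{\mathsf T}=\tfrac12(I-\rho M_j)^{-1}\langle B_v-B_u,Z_v-Z_u\rangle.$$
Average over both orientations of all these edges and use (7). This gives
$$\begin{aligned}\ell_j(B)&=(I-\rho M_j)^{-1}\frac1{|V|}\sum_v\Big\langle B_v,Z_v-\frac1n\sum_uZ_u\Big\rangle\\&=\frac1{|V|}\sum_v\langle B_v,Z_v\rangle-(I-\rho M_j)^{-1}\frac1{|V|}\sum_v\langle B_v,E_{v,j}\rangle .\end{aligned}$$
The first term does not depend on $j$. After subtracting a constant from $B$, we may assume $\|B_v\|\le2\operatorname{Lip}B$ for all $v$. The second term then has norm at most
$$\frac{2\sqrt2\operatorname{Lip}B}{(1-\rho)\sqrt n}\le\frac\varepsilon2\operatorname{Lip}B.$$
This proves (iii). ∎

We now state the results.

THEOREM 3.1. *Let $H$ be infinite-dimensional and let $\Omega$ be admissible. There is an operator $A$ on a countable set $D\subset H$, with $\mathcal G(A)\subset\Omega$, that has the following property. There are real linear functionals $\lambda,\theta$ on the Lipschitz operators $B\colon D\to H$ such that $\lambda(I)=\theta(A)=1$, $\lambda(A)=\theta(I)=0$, and*
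$$\lambda(B)+\theta(B)\Omega\subset\overline{\operatorname{conv}}\,\mathcal G(B)\qquad\text{for all }B. \tag{8}$$

Thus, in any splitting of $A$ into Lipschitz parts, each part $B$ can be replaced by $\lambda(B)I+\theta(B)A$. The sum is still $A$, and no monotonicity, Lipschitz, or cocoercivity constant gets worse.

COROLLARY 3.1. *Let $H$ be infinite-dimensional, let $\Omega$ be admissible, and let $\Omega_1,\dots,\Omega_q$ be regions. The following are equivalent.*

(a) *Every operator with graph in $\Omega$ is, on its domain, a sum $B_1+\dots+B_q$ with $\mathcal G(B_j)\subset\Omega_j$.*

(b) *The same holds for operators with finite domains.*

(c) *There are real $\lambda_j,\theta_j$ with $\sum\lambda_j=0$, $\sum\theta_j=1$, and $\lambda_j+\theta_j\Omega\subset\Omega_j$ for all $j$.*

COROLLARY 3.2. *Let $H$ be infinite-dimensional and let $\Omega_1,\Omega_2$ be admissible. Then* (a) *holds for $\Omega=\Omega_1+\Omega_2$ iff $\Omega_2=\lambda+\theta\Omega_1$ for some real $\lambda$ and some $\theta>0$.*

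COROLLARY 3.3. *Let $H$ be infinite-dimensional, $0\le k<m$, and $0<c\le d$, and allow arbitrary domains. Every operator with graph in $\Sigma$ has a $d'$-splitting iff $d'\ge d^*$, where $d^*>d$ is given by* (2). *Every operator satisfying* (1) *has a $d'$-splitting iff*
$$d'\ge\Big\{c^2+(c+d)^2\,\frac{m+d+k-c}{m+d-k+c}\Big\}^{1/2}. \tag{9}$$
*In both cases the bound is achieved by*
$$S=-\frac{(m-k)A+(kd+cm)I}{m-k+c+d},\qquad T=A+S. \tag{10}$$

An operator of a given type need not extend to $H$ with the same type; see Ryu, Taylor, Bergeling, and Giselsson [8, Section 2.2]. Everywhere defined operators therefore need a separate argument.

THEOREM 3.2. *Let $\dim H\ge2$, $0\le k<m$, and $0<c\le d$.*

(i) *Some $A\colon H\to H$ with graph in $\Sigma$, linear on each of two half-spaces, has no $d$-splitting.*

(ii) *Let $d_H$ be the infimum of the $d'$ for which every $A\colon H\to H$ with graph in $\Sigma$ has a $d'$-splitting. Then*
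$$\max\Big\{d,\ \frac{b\gamma(\alpha+\gamma)}{(2\alpha+\gamma)^2}\Big\}\le d_H\le d^*\le d+\frac{b\gamma}{\alpha+\gamma}. \tag{11}$$
*In particular $d^*/5\le d_H\le d^*$. If $\alpha/\gamma\to0$ and $d/b\to0$, then $d_H/d^*\to1$ and $d_H/d\to\infty$.*

The last case occurs, for example, when $m=1$, $k=1-\varepsilon^3$, $c=d=\varepsilon^2$, and $\varepsilon\to0$.

*Proof of Theorem 3.1.* The assertion is invariant under replacing $\Omega$ by $s+t\Omega$ and $A$ by $sI+tA$, with $s$ real and $t>0$. So we may assume that $i$ is interior to $\Omega$. Choose a sequence $\zeta_1=i,\zeta_2,\dots$ that is dense in the part of the interior of $\Omega$ above the real axis. Let $D_N$, $A_N$, $\ell_j^N$ be given by Lemma 3.3 for $\zeta_1,\dots,\zeta_N$ and $\varepsilon=1/N$.

Take orthonormal vectors $e,e'$ and a large number $t$, and put
$$D=\bigcup_N(D_N+Nte),\qquad A(x+Nte)=A_Nx+Nte'\quad(x\in D_N).$$
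Between pieces with indices $N\ne N'$, the increments of the argument and of $A$ are within distance $2$ of $(N-N')te$ and $(N-N')te'$, respectively. For large $t$ the pieces are therefore disjoint, and the corresponding points of $\mathcal G(A)$ are uniformly close to $\pm i$. Hence $\mathcal G(A)\subset\Omega$.

Given a Lipschitz $B$ on $D$, let $\ell_j^N(B)$ be the value of $\ell_j^N$ on $x\mapsto B(x+Nte)$. Part (ii) of the lemma with $\zeta_1=i$ gives $|\ell_1^N(B)|\le\operatorname{Lip}B$. Define $(\lambda(B),\theta(B))$ as the limit of $\ell_1^N(B)$ along a fixed free ultrafilter. These functionals are linear, and by (i) they take the required values on $I$ and $A$.

By (iii), $\ell_j^N(B)$ has the same limit for each fixed $j$. So (ii) gives $\lambda(B)+\theta(B)\zeta_j\in\overline{\operatorname{conv}}\,\mathcal G(B)$ for all $j$. The $\zeta_j$ and their conjugates are dense in $\Omega$, and (8) follows. ∎

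*Proof of Corollary 3.1.* The choice $B_j=\lambda_jI+\theta_jA$ shows that (c) implies (a), and (a) contains (b).

Assume (b), and take $A$ and $D$ from Theorem 3.1. Split $A$ on each member of an increasing sequence of finite sets with union $D$. By adding constants, keep the values of the parts at one base point fixed. Their values at each point are then bounded, so a diagonal subsequence converges weakly at every point of $D$.

The sets $\{a:[a/x]\in\Omega_j\}$ are closed, and they are convex by Lemma 3.1. Hence they are weakly closed. The limits thus satisfy $A=\sum B_j$ and $\mathcal G(B_j)\subset\Omega_j$. By (8), the numbers $\lambda_j=\lambda(B_j)$ and $\theta_j=\theta(B_j)$ satisfy (c). ∎

*Proof of Corollary 3.2.* Suppose (c) holds. Horizontal widths add under Minkowski addition, so $|\theta_1|+|\theta_2|\le1$. Hence $\theta_1,\theta_2\ge0$, and the sets $\lambda_j+\theta_j\Omega$ add up to $\Omega=\Omega_1+\Omega_2$. Since support functions add, both inclusions in (c) are equalities. Both $\theta_j$ are positive because the $\Omega_j$ have interior points. This gives the stated relation.

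Conversely, if $\Omega_2=\lambda+\theta\Omega_1$, then (c) holds with $\theta_1=1/(1+\theta)$ and $\lambda_1=-\lambda/(1+\theta)$. ∎

*Proof of Corollary 3.3.* Put $\mu=k-c$ and $L=m+d$, so that $L-\mu=\alpha+\gamma$. Let $\Omega$ be $\Sigma$ or $\Omega(\mu,L)$. In either case $\Omega$ is admissible, contains $\mu$ and $L$, and lies in $\Omega(\mu,L)$. By Corollary 3.1, all the splittings in question exist iff, for some $\lambda,\theta$,
$$\lambda+\theta\Omega\subset\Omega(k,m),\qquad-\lambda+(1-\theta)\Omega\subset\Omega(-c,d'). \tag{12}$$

Testing both inclusions at $\mu$ gives $\lambda+\theta\mu=k$. Testing the first at $L$ then gives $1-\theta\ge s$, where $s=\gamma/(\alpha+\gamma)$. The second set in (12) is now $(1-\theta)(\Omega-\mu)-c$. It contains $s(\Omega-\mu)-c$, because $\Omega-\mu$ is convex and contains $0$. Hence
$$d'\ge s\max_{\zeta\in\Omega}|\zeta-t|,\qquad t=\mu+\frac cs=k+\frac{c\alpha}\gamma>0. \tag{13}$$

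Conversely, take $\theta=1-s$ and $\lambda=k-\theta\mu=(kd+cm)/(\alpha+\gamma)>0$. The conditions on real parts in (12) hold, and $|\lambda+\theta\zeta|\le\lambda+\theta L=m$ on $\Omega$. So (13) is also sufficient, and the resulting splitting is (10).

It remains to evaluate (13). On $\Omega(\mu,L)$,
$$|\zeta-t|^2\le L^2-2t\mu+t^2=L^2-\mu^2+(c/s)^2,$$
with equality at the corners. This gives (9).

For $\zeta_1\in\Omega(k,m)$ and $\zeta_2\in\Omega(-c,d)$, the same computation gives
$$|\zeta_1+\zeta_2-t|\le\{b^2+(c\alpha/\gamma)^2\}^{1/2}+d.$$
Equality holds for $\zeta_1=k+ib$ and $\zeta_2=d(\zeta_1-t)/|\zeta_1-t|$. This $\zeta_2$ is allowed, since $d<\gamma$ and $\alpha\le b$ give $\operatorname{Re}\zeta_2\ge-dc\alpha/(\gamma b)\ge-c$. We obtain (2). Finally, $\gamma b>d\alpha$ yields $d^*>d$. ∎

*Proof of Theorem 3.2.* Let $\mu=k-c$ and $L=m+d$. It suffices to construct the examples in the plane $\mathbb C$. Indeed, if a planar $A$ has graph in $\Sigma$, so does $A\oplus\mu I$ on $H$, because $\mathcal C(\Sigma)$ is a convex cone. A splitting of $A\oplus\mu I$, restricted and then projected to the plane, is a splitting of $A$ with the same constants.

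In the plane, $\mathcal G(A)$ consists of the complex difference quotients and their conjugates. For the piecewise smooth maps below, integration along segments shows that the graph lies in a region as soon as all the quotients $DA(z)h/h$ do.

(i) Fix a small $\phi>0$. For $(\mu',L')$ equal to $(k,m)$, $(-c,d)$, or $(\mu,L)$, consider the circle with radius and center
$$r'=\frac{L'\cos\phi-\mu'}{1+\cos\phi},\qquad p'=(L'-r')e^{i\phi}. \tag{14}$$
It is the unique circle in $\Omega(\mu',L')$ that passes through $L'e^{i\phi}$ and touches the line $\operatorname{Re}\zeta=\mu'$. Denote the three pairs $(r',p')$ by $(r_1,p_1)$, $(r_2,p_2)$, and $(r,p)$. Then $r=r_1+r_2$ and $p=p_1+p_2$, so the third circle lies in $\Sigma$.

For small $\phi$ this circle meets the real axis. Choose $\omega$ with $|\omega|=1$ and $p+r\omega$ real, and put
$$Az=pz+r\omega\bar z\quad(\operatorname{Im}z\ge0),\qquad Az=\bar pz+r\bar\omega\bar z\quad(\operatorname{Im}z\le0).$$
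This map is continuous and has graph in $\Sigma$.

Suppose $A=B+T$ with $B$ of type $(k,m)$ and $T$ of type $(-c,d)$. Let $z$ be a point of the upper half-plane at which $B$ is differentiable. The quotients $DB(z)h/h$ describe a circle, possibly degenerate, in $\Omega(k,m)$.

When $\omega\bar h/h=e^{i\phi}$, the quotient of $A$ is $(m+d)e^{i\phi}$, which forces that of $B$ to be $me^{i\phi}$. When $\omega\bar h/h=-1$, the quotient of $A$ has real part $k-c$, which forces that of $B$ to have real part $k$. The circle thus has radius $r_1$ and center $p_1$, and the first of these two directions fixes its parametrization:
$$DB(z)h=p_1h+r_1\omega\bar h.$$

By Rademacher's theorem this holds almost everywhere in the upper half-plane, so the Lipschitz map $B$ is affine there. The same argument applies in the lower half-plane, with conjugate coefficients. Continuity along the real axis makes $p_1+r_1\omega$ real. Since $p+r\omega$ is also real,
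$$m\sin\phi=r_1(\sin\phi-\operatorname{Im}\omega),\qquad L\sin\phi=r(\sin\phi-\operatorname{Im}\omega).$$
Hence $r_1/m=r/L$. By (14) this means $k/m=\mu/L$, that is, $kd+cm=0$, a contradiction.

(ii) Formula (10) works in every dimension, so $d_H\le d^*$. The last inequality in (11) follows by bounding the square root in (2) by $\gamma b+d\alpha$. The operator $LI$ shows that $d_H\ge d$.

For the remaining bound put $u=2\alpha+\gamma$, and let $\Delta_u$ be the closed disc with center $0$ and diameter $u$. Define
$$v(\tau)=\max\{-b,\min\{u\tau,b\}\}-u/2,\qquad A_0z=z\big(k+iv(\log|z|)\big),\qquad A_00=0.$$
For any map $z\mapsto z\,p(\log|z|)$, the derivative quotients describe the circle with center $p+p'/2$ and diameter $|p'|$. It follows that $\mathcal G(A_0)\subset\Omega(k,m)+\Delta_u$.

For a Lipschitz map $B\colon\mathbb C\to\mathbb C$ put
$$p_B(\tau)=\frac1{2\pi}\int_0^{2\pi}\frac{B(e^{\tau+i\phi})}{e^{\tau+i\phi}}\,d\phi,\qquad\nu(B)=\sup_\tau|\operatorname{Im}p_B(\tau)|.$$
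Then $\nu$ is a seminorm and $\nu(I)=0$. Pairing opposite points of the circle shows that $\nu(B)\le\operatorname{Lip}B$.

Let $\mathcal B$ be the set of maps $\mathbb C\to\mathbb C$ of type $(k,m)$. If $B\in\mathcal B$, then $z\,p_B(\log|z|)$ also belongs to $\mathcal B$, being the average of the maps $e^{-i\phi}B(e^{i\phi}z)$. Its circles lie in a strip of width $\alpha$, so the locally Lipschitz function $p_B$ satisfies $|p_B'|\le\alpha$ almost everywhere.

Over the interval $[-b/u,b/u]$, the function $v$ increases by $2b$, while $\operatorname{Im}p_B$ increases by at most $2b\alpha/u$. Therefore
$$\delta:=\inf_{B\in\mathcal B}\nu(A_0-B)\ge b(1-\alpha/u).$$

Given $\varepsilon>0$, choose $B_0\in\mathcal B$ with $\nu(A_0-B_0)\le\delta+\varepsilon$. With $s=\gamma/u$, set
$$A=sA_0+(1-s)B_0+\tfrac12(d-c)I.$$
The disc $\Delta_\gamma+(d-c)/2$ lies in $\Omega(-c,d)$, so $\mathcal G(A)\subset\Sigma$ by Lemma 3.1. For every $B\in\mathcal B$,
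$$\operatorname{Lip}(A-B)\ge\nu(A-B)\ge\nu(A_0-B)-(1-s)\nu(A_0-B_0)\ge s\delta-\varepsilon.$$
Thus $d_H\ge s\delta\ge b\gamma(\alpha+\gamma)/(2\alpha+\gamma)^2$, which completes (11).

This lower bound is at least $b\gamma/(4(\alpha+\gamma))$, so $d^*\le5d_H$. If $\alpha/\gamma\to0$ and $d/b\to0$, both ends of (11) are $(1+o(1))b$. ∎

*Remark.* The unbounded loss in the last case of Theorem 3.2 is a nonlinear effect. Let $A$ be linear on $H$ with graph in $\Sigma$, and let $E$ and $W$ be its symmetric and skew parts. For a unit vector $x$, the components of $Ax$ and $Ex$ orthogonal to $x$ have norms at most $b+d$ and $(\alpha+\gamma)/2$. Hence $\|W\|\le b+2d+\alpha/2$. Let $W'$ be the nonnegative multiple of $W$ with norm $\min\{b,\|W\|\}$. Then
$$S=-kI-W',\qquad T=E-kI+W-W'$$
is a $(3d+2\alpha)$-splitting.

We have not determined the exact value of $d_H$.
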